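# Tight Worst-case and Improved Smoothed Bounds for the ICP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of iterations of the Iterative Closest Point (`ICP`) algorithm under translations. For two sets of $n$ points in $\mathbb{R}^d$, Ezra, Sharir and Efrat proved an upper bound of $O(n^2d)^d$, and Arthur and Vassilvitskii proved a lower bound of $\Omega(n/d)^{d+1}$. We improve both and show that the answer is $\Theta(n/d)^{2d}$ for $2\le d\le n/6$. In particular, it is $\Theta(n^{2d})$ in every fixed dimension. We also reduce the smoothed bound of Arthur and Vassilvitskii from $O(n^{11}d\,(D/\sigma)^2)$ to $n^{2+2/d+o(1)}(D/\sigma)^2$, where $D$ is the diameter of the input and $\sigma^2$ is the variance of the noise.

## 1. Introduction

How much of its search space can a local search algorithm be forced to visit? Such an algorithm never repeats a state, so counting states bounds its running time. One might expect this bound to be wasteful, since an execution follows only one descending path. We show that for `ICP` in any fixed dimension, it loses only a constant factor. We then show that on perturbed inputs, `ICP` is much faster than was previously known.

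### 1.1. The `ICP` algorithm

Besl and McKay [5] introduced `ICP` to align a set $\mathcal A$ of $m$ points with a set $\mathcal B$ of $n$ points. As in [1, 7], we study the version that only translates $\mathcal A$. It alternates between matching each point of $\mathcal A$ to its nearest point of $\mathcal B$ and moving $\mathcal A$ to the least-squares position for that matching. Let $W(m,n,d)$ be the largest number of iterations this can take in $\mathbb R^d$.

Ezra, Sharir and Efrat [7] counted nearest neighbor assignments and obtained $W=O(mnd)^d$. They also gave an $\Omega(n\log n)$ lower bound for $m=n$. Arthur and Vassilvitskii [1] raised the lower bound to $\Omega(n/d)^{d+1}$. This settles the problem on the line, and they left the gap for $d\geq2$ open. In three dimensions, for example, the bounds were $\Omega(n^4)$ and $O(n^6)$. Our first theorem closes the gap.

**Theorem 1.1** (Worst-case `ICP` complexity)**.** *If $d\ge2$, $m\ge 3d$ and $n\ge 6d$, then*
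$$\left(\frac{mn}{54d^2}\right)^d\le W(m,n,d)\le\left(\frac{9mn}{d^2}\right)^d.$$

The lower bound uses the resetting scheme of [1], in which each new dimension repeatedly restarts a lower-dimensional execution. In [1], every restart consumes its own points, so a dimension contributes a factor of order $n/d$. Our new ingredient is a widget that obtains $pq$ restarts from $O(p+q)$ points.

The upper bound is new only in its dependence on $d$. The region count of Montúfar, Ren and Zhang [9] for maxout layers implies that an overlay of $m$ Voronoi diagrams with $n$ sites has $O(mn/d)^d$ cells. We save a further factor of $\Omega(d)^d$ by using the fact that all the diagrams are translates of one another.

### 1.2. Perturbed inputs

In the smoothed model of Spielman and Teng [10], every input point receives independent normal noise with covariance $\sigma^2$ times the identity. Let $D$ be the larger of the diameters of the two perturbed sets. Arthur and Vassilvitskii [1] showed that with probability at least $1-2p$, `ICP` stops within $O(m^3n^8d\,(D/\sigma)^2p^{-2/d})$ iterations. They asked for a smaller exponent, and we know of no later improvement.

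**Theorem 1.2** (Smoothed `ICP` complexity)**.** *For each $\gamma>0$ there is a constant $C_\gamma$ such that, for all $m,n\ge2$ and $d\ge1$, the expected number of iterations on a perturbed input is at most*
$$C_\gamma\, m^{2+\gamma}\,n^{2/d+\gamma}\cdot\frac{\mathbb E[D^2]}{\sigma^2}.$$
*This holds even if the starting translation is chosen after the perturbation.*

## 2. Preliminaries

For a translation $x$ and an assignment $N:\mathcal A\to\mathcal B$, let
$$\phi(x,N)=\sum_{a\in\mathcal A}\|a+x-N(a)\|^2 .$$
Let $N_x(a)$ be the point of $\mathcal B$ nearest to $a+x$, and put $\phi(x)=\phi(x,N_x)$. Ties are broken by a fixed ordering of $\mathcal B$. No ties occur in our lower-bound construction.

Starting from any $x_0$, `ICP` performs the following iteration for $t=0,1,\dots$

1. Compute $N_t=N_{x_t}$.
2. Set $x_{t+1}=\frac1m\sum_{a\in\mathcal A}(N_t(a)-a)$.

The number of iterations $I$ is the least $t\geq1$ with $x_t=x_{t-1}$. Expanding squares gives
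$$\phi(x,N_t)=\phi(x_{t+1},N_t)+m\|x-x_{t+1}\|^2\quad\text{for all }x,\tag{1}$$
and therefore
$$\phi(x_{t+1})\le\phi(x_{t+1},N_t)=\phi(x_t)-m\|x_{t+1}-x_t\|^2.\tag{2}$$
Hence $x_0,\dots,x_{I-1}$ are distinct, and so are $N_0,\dots,N_{I-2}$.

The *minimum* of a nonempty closed convex set will mean its unique point of least norm. Both of our upper bounds use a standard consequence of Helly's theorem (compare [8, Section 8.1]).

**Lemma 2.1.** *Suppose finitely many closed convex sets in $\mathbb R^d$ have a nonempty intersection with minimum $z$. Then $z$ is the minimum of the intersection of at most $d$ of them.*

*Proof.* If $z=0$, take the empty subfamily. Otherwise, add the open ball of radius $\|z\|$ about the origin to the family. The intersection is now empty. By Helly's theorem, some $d+1$ or fewer of the sets have empty intersection, and one of them must be the ball. The others form the required subfamily. □

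## 3. The lower bound for `ICP`

We define a simple dynamical system on the integer lattice, show that `ICP` can simulate it, and then build a slow system one dimension at a time.

### 3.1. Staircase systems

Fix positive integers $p$ and $q$, and let $M=pq$.

**Definition 3.1.** *A **staircase** in $\mathbb R^d$ is a triple $(u,\theta,s)$, where $u\in\mathbb Z^d\setminus\{0\}$, $\theta\in\mathbb Z+\frac12$, and $s$ is a positive integer. Its **level** at $x$ is*
$$\lambda(x)=\big|\{\,l\in\{0,\dots,M-1\}: u\cdot x>\theta+ls\,\}\big|.$$
*A **system** of staircases with vectors $u_i$ and levels $\lambda_i$ defines the map $T(x)=\sum_i\lambda_i(x)u_i$.*

**Definition 3.2.** *A **run** of length $L\ge1$ is a sequence $y_0,\dots,y_L\in\mathbb Z^d$ such that $T(y_i)=y_{i+1}$ for $i<L$, and the last coordinate of $y_L$ exceeds that of every earlier point.*

The points of a run are distinct. Indeed, $y_i=y_j$ with $i<j$ would give $y_{L-j+i}=y_L$.

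### 3.2. The Staircase Widget

A staircase does the work of $M$ of the Redirectors of [1], and we want to build it from $p+q+1$ points. For collinear sites, the locations of the Voronoi boundaries are tied to the sizes of the jumps between sites. We remove this tie by placing the points of $A$ very far from the line. Tiny sideways displacements of the sites then act like the weights of a power diagram [2]. They move the boundaries wherever we like and barely affect the jumps.

**Lemma 3.1.** *Let $(u,\theta,s)$ be a staircase in $\mathbb R^d$ with $d\ge2$, and let $m\ge1$ and $\epsilon>0$. Let $U$ be a bounded set on which $u\cdot x$ has distance at least $\frac14$ from $\mathbb Z+\frac12$. There are sets $A$ and $B$ with $|A|=p$ and $|B|=q+1$ such that, for all $x\in U$, each $a+x$ has a unique nearest point $N_x(a)\in B$, and*
$$\Big\|\frac1m\sum_{a\in A}N_x(a)-\lambda(x)u\Big\|\le\epsilon .$$

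*Proof.* Let $u^\perp$ be a unit vector orthogonal to $u$, and let $R$ be large. For $0\le i<p$ and $0\le j\le q$, put
$$a_i=-\frac{is}{\|u\|^2}\,u-Ru^\perp,\qquad b_j=jm\,u+\omega_ju^\perp,$$
where
$$2R\,\omega_j=2m\sum_{h=0}^{j-1}(\theta+hps)-j^2m^2\|u\|^2 .$$
As $R\to\infty$ we have $\omega_j=O(1/R)$. Uniformly for $x\in U$,
$$\begin{aligned}\|a_i+x-b_j\|^2-\|a_i+x\|^2&=-2jm(u\cdot x-is)+2R\omega_j+j^2m^2\|u\|^2+\omega_j^2-2\omega_j\,u^\perp\!\cdot x\\&=2m\sum_{h=0}^{j-1}\big(\theta+(i+hp)s-u\cdot x\big)+O(1/R).\end{aligned}$$
The summands increase with $h$, and each has absolute value at least $\frac14$. So for large $R$, the unique minimizing index is
$$j_i=\big|\{\,h\in\{0,\dots,q-1\}:u\cdot x>\theta+(i+hp)s\,\}\big|.$$
The numbers $i+hp$ take each value in $\{0,\dots,M-1\}$ once, so $\sum_ij_i=\lambda(x)$. Thus $\frac1m\sum_ib_{j_i}=\lambda(x)u+O(1/R)$. □

We combine widgets by placing them in distant regions, as in [1].

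**Proposition 3.2.** *Let $d\ge2$, and suppose a system of $r$ staircases in $\mathbb R^d$ has a run of length $L$. If $m>rp$ and $n>r(q+1)$, then $W(m,n,d)\ge L$.*

*Proof.* Let $\rho=1/(4\max_i\|u_i\|)\le\frac14$, and let $U$ be the union of the closed balls of radius $\rho$ about $y_0,\dots,y_L$. On the ball about $y_t$, each $u_i\cdot x$ is within $\frac14$ of the integer $u_i\cdot y_t$. Hence $T$ is constant on this ball, and Lemma 3.1 applies to $U$. Using $\epsilon=\rho/r$, we obtain regions $(A_i,B_i)$ for $1\le i\le r$.

Add a region $(A_0,B_0)$ with $B_0=\{0\}$, where $A_0$ consists of $m-rp$ distinct points chosen so that $\sum_{i=0}^r\sum_{a\in A_i}a=0$. Any points still needed to reach $|\mathcal B|=n$ go into a further region $(\emptyset,B_{r+1})$.

Now translate each region as a whole, and let $(\mathcal A,\mathcal B)$ be the union. If the regions are far enough apart, then for every $x\in U$, each $a+x$ has its nearest neighbor in its own region. Translating a region does not change its differences $N_x(a)-a$. Therefore one `ICP` iteration maps any $x\in U$ to within $\rho$ of $T(x)$.

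Start at $x_0=y_0$. By induction, $\|x_t-y_t\|\le\rho$ for all $t\le L$. Errors do not accumulate, because $T$ is constant on each ball. The balls are disjoint, so $I\geq L$. □

### 3.3. Resetting with three staircases

Each restart below takes three steps, following the Reset Widget of [1]. The first step detects the end of the run, the second returns to its beginning, and the third cancels the effect of the other two. All $M$ restarts share the same three staircases.

**Proposition 3.3.** *If a system of $r$ staircases in $\mathbb R^{d}$ has a run of length $L$, then some system of $r+3$ staircases in $\mathbb R^{d+1}$ has a run of length $1+M(L+2)$.*

*Proof.* Let $T$ and $y_0,\dots,y_L$ be the given map and run, and let $v$ be the last standard basis vector of $\mathbb R^d$. Define
$$\theta=v\cdot y_L-\tfrac12,\qquad y'=T(y_L)+v,\qquad w=y_0-T(y')-v.$$
The vectors $y'$ and $w$ are integral, and $v\cdot y_i<\theta<v\cdot y_L$ for $i<L$. Let $Y=\{y_0,\dots,y_L,y'\}$. Choose an odd positive integer $H$ such that $H^2/2$ exceeds $|v\cdot y-\theta|$, $|w\cdot y|$ and $|(v+w)\cdot y|$ for all $y\in Y$.

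Replace each old vector $u$ by $(u,0)$, and add three staircases:

| | Vector | First threshold | Spacing |
|---|---|---|---|
| 1 | $(v,H)$ | $\theta$ | $3H^2$ |
| 2 | $(w,H)$ | $H^2/2$ | $3H^2$ |
| 3 | $(-v-w,H)$ | $3H^2/2$ | $3H^2$ |

Consider a point $(y,jH)$ with $y\in Y$ and $j\in\mathbb Z$. By the choice of $H$, it is beyond threshold number $l$ of

- staircase 1 exactly when $j>3l$, or $j=3l$ and $v\cdot y>\theta$;
- staircase 2 exactly when $j\ge3l+1$;
- staircase 3 exactly when $j\ge3l+2$.

The three new vectors sum to $(0,3H)$. So for $0\le l<M$, the new map acts as follows.

| Point | New levels | Image |
|---|---|---|
| $(y_i,3lH)$, $i<L$ | $l,\ l,\ l$ | $(y_{i+1},3lH)$ |
| $(y_L,3lH)$ | $l+1,\ l,\ l$ | $(y',(3l+1)H)$ |
| $(y',(3l+1)H)$ | $l+1,\ l+1,\ l$ | $(y_0,(3l+2)H)$ |
| $(y_0,(3l+2)H)$ | $l+1,\ l+1,\ l+1$ | $(y_1,(3l+3)H)$ |

One step leads from $(y_0,0)$ to $(y_1,0)$, and $L+2$ steps lead from $(y_1,3lH)$ to $(y_1,3(l+1)H)$. After $1+M(L+2)$ steps we reach $(y_1,3MH)$, whose last coordinate exceeds all earlier ones. □

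### 3.4. Completing the construction

*Proof of the lower bound in Theorem 1.1.* On the line, the single staircase $(1,-\frac12,1)$ has the run $0,1,\dots,M$. Applying Proposition 3.3 a total of $d-1$ times gives $3d-2$ staircases in $\mathbb R^d$ with a run of length at least $M^d$. Take
$$p=\Big\lfloor\frac m{3d}\Big\rfloor\ge\frac m{6d},\qquad q=\Big\lfloor\frac n{3d}\Big\rfloor-1\ge\frac n{9d}.$$
Proposition 3.2 then gives $W(m,n,d)\ge(pq)^d\ge\big(mn/(54d^2)\big)^d$. □

## 4. A matching upper bound

We identify each iteration by at most $d$ points of $\mathcal A$ and the *unordered* collection of their neighbors. The next lemma, which adapts an observation of Rote on partial matchings (see [4, Lemma 1]), lets us discard the order.

**Lemma 4.1.** *Let $S\subseteq\mathcal A$. If $N_x(S)=N_y(S)$ as multisets, then $N_x$ and $N_y$ agree on $S$.*

*Proof.* Since the multisets are equal, the sum
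$$\sum_{a\in S}\big(\|a+z-N_x(a)\|^2-\|a+z-N_y(a)\|^2\big)$$
does not depend on $z$. Every term is nonpositive at $z=x$ and nonnegative at $z=y$, so every term vanishes at both. Thus $N_x(a)$ and $N_y(a)$ are tied at both translations, and the tie-breaking rule makes them equal. □

**Theorem 4.2.** *For all $m$, $n$ and $d$, we have $W(m,n,d)\le1+\binom mr\binom{n+r-1}r$, where $r=\min\{d,m\}$.*

*Proof.* Let $V_{a,b}$ be the convex hull of those $x_t$ with $t\le I-2$ and $N_t(a)=b$. The set $\{x:N_x(a)=b\}$ is an intersection of open and closed half-spaces, so it contains $V_{a,b}$.

For $t\le I-2$, the set $\bigcap_{a}V_{a,N_t(a)}$ contains $x_t$. Let $z_t$ be its minimum. Then $N_{z_t}=N_t$, so the $z_t$ are distinct. By Lemma 2.1, there is an $r$-element set $S_t\subseteq\mathcal A$ such that $z_t$ is the minimum of $\bigcap_{a\in S_t}V_{a,N_t(a)}$.

By Lemma 4.1, the set $S_t$ and the multiset $N_t(S_t)$ determine $N_t$ on $S_t$. Hence they determine $z_t$, and so also $t$. There are $\binom mr\binom{n+r-1}r$ choices for this pair. □

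In the range of Theorem 1.1, this gives
$$W\le1+\Big(\frac{em}d\Big)^d\Big(\frac{7en}{6d}\Big)^d\le\Big(\frac{9mn}{d^2}\Big)^d,$$
which completes its proof. For all parameters, it also gives
$$W(m,n,d)\le1+(mn)^d.\tag{3}$$

## 5. An improved smoothed upper bound

We now prove Theorem 1.2. Rescale so that $\sigma=1$. Since $\mathbb E[D^2]\ge2$, the case $d=1$ follows from (3), and we assume $d\ge2$. Write $\nu=mn$, and fix an integer constant $k\ge4$.

The analysis in [1] bounds the potential drop of every single iteration. We instead consider a constant number of consecutive iterations. If they make little progress, then all their assignments are nearly optimal at one translation. These assignments can differ on only a few points, and so they produce many short integer combinations of a few points of $\mathcal B$. A rank argument shows that this is unlikely. Rank arguments for sequences of steps are familiar from the smoothed analysis of other local search methods, such as [6].

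### 5.1. Conditions for a potential drop

**Definition 5.1.** *Fix $\tau>0$ and a translation $x$. A point $b\in\mathcal B$ is a **candidate** for $a\in\mathcal A$ if*
$$\|a+x-b\|^2\le\|a+x-b'\|^2+\tau\tag{4}$$
*for all $b'\in\mathcal B$. If $a$ has at least two candidates, then $a$ is **undecided** and its candidates are **contested**. We call $(\mathcal A,\mathcal B)$ **$\tau$-decisive** if every $x$ has at most $9kd$ contested points and at most $2k^2d$ undecided points.*

For $z\in\mathbb Z^{\mathcal B}$, write $\beta(z)=\sum_bz_b\,b$. Part (i) of the next definition is a form of the sparsity condition in [1].

**Definition 5.2.** *We call $\mathcal B$ **$\eta$-spread** if both of the following hold.*

*(i) We have $\|\beta(z)\|>\eta$ whenever $0<\|z\|_1\le d/k$.*

*(ii) For each $C\subseteq\mathcal B$ with $|C|\le9kd$, the integer vectors $z$ supported on $C$ with $\|z\|_1\le4k^2d$ and $\|\beta(z)\|\le\eta$ span a space of dimension less than $k^2$.*

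**Proposition 5.1.** *Let $L=(8k^3+1)^{k^2}$. If $(\mathcal A,\mathcal B)$ is $\tau$-decisive and $\mathcal B$ is $\sqrt{m\tau}$-spread, then $\phi(x_t)-\phi(x_{t+L})>\tau/L$ whenever $t+L\le I-1$.*

*Proof.* Suppose the drop is at most $\tau/L$. By (2) and the Cauchy–Schwarz inequality, $m\|x_i-x_j\|^2\le\tau$ for $t\le i,j\le t+L$. For $t\le j<t+L$, equations (1) and (2) give
$$\phi(x_t,N_j)=\phi(x_{j+1},N_j)+m\|x_t-x_{j+1}\|^2\le\phi(x_t)+\tau.$$
Hence $N_j(a)$ is a candidate for $a$ at $x_t$, for every $a$. If $N_j(a)\ne N_t(a)$, then $a$ is undecided and both neighbors are contested.

Let $z_j\in\mathbb Z^{\mathcal B}$ have entries $|N_j^{-1}(b)|-|N_t^{-1}(b)|$. These $L$ vectors are supported on a common set of at most $9kd$ points, and $\|z_j\|_1\le4k^2d$. For $i\ne j$, the vector
$$\beta(z_i-z_j)=m(x_{i+1}-x_{j+1})$$
is nonzero and has norm at most $\sqrt{m\tau}$. By (i), $\|z_i-z_j\|_1>d/k$. Since $z_t=0$, condition (ii) shows that the $z_j$ span a space of dimension $r<k^2$.

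Within this space, the $\ell_1$-balls of radius $d/(2k)$ about the $z_j$ are disjoint, and they lie in a ball of radius $4k^2d+d/(2k)$. Comparing volumes gives $L\le(8k^3+1)^r$, a contradiction. □

### 5.2. Short integer combinations

We first show that $\mathcal B$ is likely to be spread.

**Lemma 5.2.** *If $z_1,\dots,z_r\in\mathbb Z^{\mathcal B}$ are linearly independent, then the probability that $\|\beta(z_i)\|\le\eta$ for all $i$ is at most $(2\eta/\sqrt d)^{dr}$.*

*Proof.* In each of the $d$ independent coordinates, $(\beta(z_1),\dots,\beta(z_r))$ is normal, and its covariance is the Gram matrix of the $z_i$. The determinant of this matrix is a positive integer, so the joint density is at most $(2\pi)^{-dr/2}$. A ball of radius $\eta$ in $\mathbb R^d$ has volume at most $(2\pi e\eta^2/d)^{d/2}$, and $\sqrt e<2$. □

Let $\delta$ be the least distance between two points of $\mathcal B$. Put
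$$\eta_0=2^{-10k^2}\nu^{-10/k},\qquad \eta_1=\min\{\|\beta(z)\|:0<\|z\|_1\le d/k\},$$
with $\eta_1=\infty$ if $d<k$.

**Proposition 5.3.** *We have $\mathbb E[\sqrt d/\delta]\le4n^{2/d}$ and $\mathbb E[\eta_1^{-2}]\le2\nu^{4/k}$. Moreover, condition (ii) holds for $\eta=\eta_0$ with probability at least $1-\nu^{-d}$.*

*Proof.* If a positive random variable $Y$ satisfies $\Pr[Y\le t]\le(ct)^d$ for all $t>0$, then integration gives $\mathbb E[Y^{-j}]\le c^jd/(d-j)$ for $0<j<d$.

By Lemma 5.2, $\Pr[\delta\le t]\le n^2(2t/\sqrt d)^d$, which gives the first claim. For the second, we may assume $d\ge k\ge4$. There are at most $(2n+1)^{d/k}\le\nu^{2d/k}$ relevant vectors, so $\Pr[\eta_1\le t]\le(\nu^{2/k}t)^d$.

For the last claim, it suffices to consider the at most $\nu^{9kd}$ sets $C$ of size $s=\min\{n,9kd\}$. The number of integer vectors on such a set with $\ell_1$-norm at most $4k^2d$ is at most
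$$2^s\binom{4k^2d+s}s\le2^{2s+4k^2d}\le2^{9k^2d}.$$
Taking a union bound over linearly independent $k^2$-tuples, the failure probability is at most $\nu^{9kd}(2^{9k^2}\cdot2\eta_0)^{k^2d}\le\nu^{-kd}$. □

### 5.3. Few contested points

Decisiveness concerns all translations, so we begin by reducing to finitely many. Let $Q$ be a set of at most $d$ triples $(a,b,b')$ with $b\neq b'$, specified by the labels of the points. There are at most $\nu^{2d}$ such sets. Each inequality (4) is affine in $x$. Let $x_Q$ be the minimum of the polyhedron defined by the inequalities for the triples in $Q$, or $0$ if this polyhedron is empty. For a given $\tau$, the point $x_Q$ depends on at most $d$ points of $\mathcal A$ and $2d$ points of $\mathcal B$.

**Lemma 5.4.** *For every $x$, there is a $Q$ such that whenever $b$ is a candidate for $a$ at $x$, it is also one at $x_Q$.*

*Proof.* Apply Lemma 2.1 to all the inequalities (4) that hold at $x$. □

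We also need to control how many points of $\mathcal B$ fall in a thin spherical shell.

**Lemma 5.5.** *Fix $y\in\mathbb R^d$ and $\mathcal B'\subseteq\mathcal B$, and let $G(t)=\sum_{b\in\mathcal B'}\Pr[\|y-b\|^2\le t]$. Then $G'(t)\le2n^{2/d}\max\{1,G(t)\}$ for $t>0$.*

*Proof.* Let $f$ and $F$ be the density and distribution function of a $\chi^2$ variable with $2s\ge d$ degrees of freedom. With $u=t/2$, we have
$$f(t)=\frac{e^{-u}u^{s-1}}{2\Gamma(s)},\qquad F(t)\ge \frac{e^{-u}u^s}{\Gamma(s+1)}.$$
Since $s\geq1$ and $\Gamma(s+1)^{1/s}\ge s/e$, it follows that $f\le\frac e2F^{1-1/s}\le2F^{1-2/d}$.

The noncentral $\chi^2$ variable $\|y-b\|^2$ is a Poisson mixture of $\chi^2$ variables with $d,d+2,d+4,\dots$ degrees of freedom. By concavity, its density and distribution function also satisfy $f\le2F^{1-2/d}$. Summing over $b$ and using concavity again gives $G'\le2n^{2/d}G^{1-2/d}$. □

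**Proposition 5.6.** *Let $\tau_0=\nu^{-4/k}/(100\,mn^{2/d})$. With probability at least $1-8\nu^{-d}$, every translation has at most $9kd$ contested points for every $\tau\le\tau_0$.*

*Proof.* By monotonicity, we may take $\tau=\tau_0$. By Lemma 5.4, it suffices to show that each $x_Q$ fails with probability at most $8\nu^{-3d}$.

Fix $Q$. Condition on $\mathcal A$ and on the points of $\mathcal B$ named in $Q$, and let $\mathcal B'$ be the rest of $\mathcal B$. The points $y_a=a+x_Q$ are now fixed. Let $G_a$ be the function of Lemma 5.5 for $y_a$, and put
$$\Lambda=4d\ln\nu,\qquad t_a=\sup\{t:G_a(t)\le\Lambda\}\in(0,\infty].$$
For $0<t\le t_a+\tau$, Lemma 5.5 gives $G_a(t)\le\Lambda\exp(2n^{2/d}\tau)\le2\Lambda$, and hence
$$G_a'(t)\le4n^{2/d}\Lambda.\tag{5}$$
Let $r_a$ be the squared distance from $y_a$ to $\mathcal B$, and let $\mathcal E$ be the event that $r_a\le t_a$ for all $a$. The points of $\mathcal B'$ are independent, so $\mathcal E$ fails with probability at most $me^{-\Lambda}\le\nu^{-3d}$.

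We now use a standard decoupling. Color each point of $\mathcal B'$ red or blue by an independent fair coin, and color the rest of $\mathcal B$ blue. Let $\rho_a$ be the squared distance from $y_a$ to the nearest blue point, or $\infty$ if there is none. Let $X$ count the red points $b$ for which some $a$ satisfies
$$\big|\,\|y_a-b\|^2-\rho_a\big|\le\tau\quad\text{and}\quad\|y_a-b\|^2\le t_a+\tau.$$
Given the colors and the blue points, $X$ is a sum of independent indicators. By (5) and the inequality $\ln\nu\le k\nu^{1/k}$, its conditional mean $\mu$ satisfies
$$\mu\le m\cdot2\tau\cdot4n^{2/d}\Lambda\le0.32\,kd\,\nu^{-3/k}.$$
The conditional probability that $X\ge kd$ is at most $\mu^{kd}/(kd)!\le(e\mu/(kd))^{kd}$. Therefore $\Pr[X\ge kd]\le\nu^{-3d}$.

In the other direction, fix all the points and leave the colors random. Suppose $\mathcal E$ holds and more than $9kd$ points are contested at $x_Q$. Then $\mathcal B'$ contains $J\ge8kd$ contested points. For each such $b$, choose a point $a$ having both $b$ and some $b'\ne b$ as candidates. With probability at least $\frac14$, the point $b$ is red and $b'$ is blue. In that case both $\rho_a$ and $\|y_a-b\|^2$ lie in $[r_a,r_a+\tau]$, so $X$ counts $b$.

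The number of these $J$ points counted by $X$ is at most $J$ and has mean at least $J/4$. It is therefore at least $J/8\ge kd$ with probability at least $\frac17$. So the situation we supposed has probability at most $7\nu^{-3d}$. Adding the probability that $\mathcal E$ fails completes the proof. □

### 5.4. Few undecided points

Here we fix $\mathcal B$ and use the randomness of $\mathcal A$. The following estimate is classical, and sharper forms are known [3]. We include a short proof.

**Lemma 5.7.** *Let $V$ be an intersection of finitely many closed half-spaces, and let $y$ be normal with identity covariance. The probability that $y$ lies in $V$ and within distance $r$ of a defining hyperplane is at most $3r\sqrt d$.*

*Proof.* Let $g$ be an independent standard normal vector. For any such position of $y$, we have $y+rg\notin V$ with probability at least $\Pr[g_1>1]>\frac17$. On the other hand, for fixed $h$, the set $\{y\in V:y+h\notin V\}$ meets each line parallel to $h$ in length at most $\|h\|$. It therefore has probability at most $\|h\|/\sqrt{2\pi}$. The probability in question is thus at most $7r\,\mathbb E\|g\|/\sqrt{2\pi}\le3r\sqrt d$. □

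**Proposition 5.8.** *Fix $\mathcal B$, and fix $\tau\le\tau_1=\delta\nu^{-12/k}/(40m\sqrt d)$. With probability at least $1-\nu^{-d}$ over $\mathcal A$, every translation with at most $9kd$ contested points has at most $2k^2d$ undecided points.*

*Proof.* Suppose some $x$ violates the claim. Choose $C\subseteq\mathcal B$ of size $\min\{n,9kd\}$ containing its contested points, and choose $Q$ by Lemma 5.4. Then more than $2k^2d$ points of $\mathcal A$ have two candidates in $C$ at $x_Q$. At least $k^2d$ of them are not named in $Q$.

Now fix $C$ and $Q$, and condition on the points named in $Q$. Suppose another point $a$ has two candidates in $C$ at $x_Q$. Let $b$ be a nearest point of $C$ to $y=a+x_Q$. Then some $b'\in C\setminus\{b\}$ satisfies $0\le\|y-b'\|^2-\|y-b\|^2\le\tau$. Thus $y$ lies in a Voronoi cell of $C$ and within $\tau/(2\delta)$ of a bisector defining that cell. By Lemma 5.7, this has probability at most
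$$\alpha=9kd\cdot\frac{3\tau\sqrt d}{2\delta}\le\frac{0.34\,kd\,\nu^{-12/k}}m.$$
These events are independent for different $a$. The probability that at least $k^2d$ of them occur is therefore at most $(em\alpha/(k^2d))^{k^2d}\le\nu^{-12kd}$. A union bound over the at most $\nu^{9kd+2d}$ pairs $(C,Q)$ completes the proof. □

### 5.5. The expected number of iterations

*Proof of Theorem 1.2.* Set
$$\tau=\min\Big\{\tau_0,\ \tau_1,\ \frac{\eta_0^2}m,\ \frac{\eta_1^2}{2m}\Big\},$$
which depends only on $\mathcal B$. Bounding $1/\tau$ by the sum of the four reciprocals and applying Proposition 5.3, we get
$$\mathbb E[1/\tau]=O_k\big(mn^{2/d}\nu^{20/k}\big).\tag{6}$$
By Propositions 5.3, 5.6 and 5.8, the hypotheses of Proposition 5.1 hold with probability at least $1-10\nu^{-d}$.

Let $D_0$ be the larger diameter before perturbation. A pair of points attaining it shows that $\mathbb E[D^2]\ge D_0^2+2d$. A standard normal vector $g$ has $\mathbb E[e^{\|g\|^2/4}]=2^{d/2}$. By Markov's inequality, all $m+n\le\nu$ noise vectors have squared norm at most $12d\ln\nu$, except with probability $\nu^{-d}$. When they do,
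$$D^2\le2D_0^2+96d\ln\nu\le48\,\mathbb E[D^2]\ln\nu.$$

For any $x_0$, the vector $a+x_1-N_0(a)$ is the average over $a'\in\mathcal A$ of $(a-a')+(N_0(a')-N_0(a))$. Hence $\phi(x_1)\le4mD^2$. Outside an event of probability $11\nu^{-d}$, Proposition 5.1 now gives, for all $x_0$ at once,
$$I\le L+2+\frac{4L^2mD^2}\tau\le L+2+\frac{192L^2m\,\mathbb E[D^2]\ln\nu}\tau.$$
By (3), the exceptional event contributes at most $22$ to the expectation. Using (6) and $\ln\nu\le k\nu^{1/k}$, we conclude that
$$\mathbb E\Big[\max_{x_0}I\Big]=O_k\big(m^2n^{2/d}\nu^{21/k}\,\mathbb E[D^2]\big).$$
It remains to choose $k\ge\max\{4,21/\gamma\}$. □

## 6. Discussion and open problems

Theorem 1.1 determines the worst-case iteration count of `ICP` up to a factor of $2^{O(d)}$. In the plane it is $\Theta(m^2n^2)$, and in space it is $\Theta(m^3n^3)$. The best constant in the base of the exponential is unknown, and our lower bound does not cover the cases $m<3d$ or $n<6d$.

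We have no matching lower bound for Theorem 1.2. Two natural questions are whether the quadratic dependence on $m$ and on $D/\sigma$ is necessary, and whether the factor $C_\gamma(mn)^\gamma$ can be replaced by a power of a logarithm. Our constant $C_\gamma$ grows very quickly as $\gamma\to0$.

Finally, all of our arguments use the fact that distance comparisons are affine in the translation. We do not know the corresponding bounds when `ICP` may also rotate $\mathcal A$.
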